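# THE UNDAMPED SEMISMOOTH NEWTON METHOD HAS POLYNOMIAL ITERATION COMPLEXITY ON LIFTED CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonsmooth Newton method for the projection equation of a cone program is usually globalized by line searches, regularization or smoothing. We show that one can instead change the program and leave the method alone. Take a tolerance $\varepsilon$ and a linear program over $r$ second-order cones with a known central point, as supplied by a self-dual embedding. We construct a linear second-order cone program with $O(r)$ additional variables and equations. From an explicit starting point, the full-step method on this lifted program reduces the duality gap of the given program by the factor $\varepsilon$ in $O(\sqrt r\log(1/\varepsilon))$ iterations, which is the bound of short-step interior-point methods. It converges quadratically to a solution of the lifted program. Neither nondegeneracy nor strict complementarity is assumed, and the same result holds for semidefinite programs of order $r$. The lifted program has coefficients of size $\varepsilon^{\pm O(\sqrt r)}$, and the analysis assumes exact arithmetic.

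**Key Words:** Second-order cone program, semidefinite program, nonsmooth Newton method, globalization, polynomial iteration complexity

## 1 Introduction

Our subject is the linear second-order cone program (SOCP)
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_r, \tag{1}$$
with $A\in\mathbb R^{m\times n}$ and second-order cones $\mathcal K_i\subseteq\mathbb R^{n_i}$. If $P_{\mathcal K}$ denotes the Euclidean projection, the KKT points of (1) are the zeros of
$$M(z)=M(x,\mu,\lambda):=\begin{pmatrix}c-A^T\mu-\lambda\\ Ax-b\\ x-P_{\mathcal K}(x-\lambda)\end{pmatrix}.$$
The nonsmooth Newton method [15, 17] for this system is
$$z^{k+1}:=z^k-W_k^{-1}M(z^k),\qquad W_k\in\partial_BM(z^k), \tag{2}$$
where $\partial_B$ is the B-subdifferential.

Kanzow and Fukushima [12] gave conditions, not including strict complementarity, under which (2) is locally quadratically convergent; see also [11], and [6] for related results on semidefinite programs. They noted that the theory of such methods lags behind that of interior-point methods, and asked how (2) can be globalized. The benchmark is the $O(\sqrt r\log(1/\varepsilon))$ iteration bound of short-step interior-point methods [14].

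There are real obstacles. For $m\ge1$, the Jacobian of $M$ is singular on the open set where $\lambda-x\in\operatorname{int}\mathcal K$. Full nonsmooth Newton steps can cycle even when all Jacobians are nonsingular [2, 4]. Their global convergence is known under special hypotheses, such as M-matrix structure [9] or norm bounds on the data [3]. Global rates are available for regularized methods [1], including an $\tilde O(\varepsilon^{-3/2})$ bound for semidefinite programs [8]. Recently, Dai, Diao, Liu and Zhang [7] reached the short-step bound with a smoothing Newton method, in which the projection is smoothed and the algorithm steers the smoothing parameter. We know of no polynomial bound for general SOCPs, or general linear programs, that uses only Newton steps for the unsmoothed projection equation.

We prove such a bound for the iteration (2) itself, applied to a reformulation. Suppose that a central point of (1) is known. Given $\varepsilon$, we add one coordinate to each cone, append $r+O(\log r+1)$ three-dimensional cones, and rescale. The result is again of the form (1), and the appended part is independent of $A,b,c$. From an explicit starting point, (2) then yields strictly feasible pairs for (1) whose duality gap falls by the factor $5\varepsilon$ within $O(\sqrt r\log(1/\varepsilon))$ steps (Theorem 4.4). There is no step size, merit function, safeguard or parameter update.

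The proof shows that the lifted program makes (2) follow the central path. It rests on three observations.

- The central path equation of a second-order cone is the complementarity condition of the cone of one higher dimension.
- After a suitable scaling, (2) is almost exactly the classical Newton method in a chart of the complementarity set.
- On a chain of square-root constraints, full Newton steps decrease the last variable slowly. This replaces the parameter update.

Several ingredients are classical. Conic representations of geometric means and determinants are described in [5, 14]. Newton's method for a multiplicative barrier was studied by Iri and Imai [10]. Treating a smoothing parameter as an unknown of the Newton system is familiar from Qi, Sun and Zhou [16].

Section 2 studies a single cone, and Section 3 constructs the lifted program. Section 4 proves the complexity bound, which Section 5 extends to semidefinite programs. Section 6 contains final remarks.

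A word on notation. An orthogonal change of coordinates does not affect (2), so we write second-order cones in rotated form:
$$\{x=(x_u,x_v,x_y)\in\mathbb R\times\mathbb R\times\mathbb R^{d}\mid x_u,x_v\ge0,\ \det x\ge0\}.$$
Here $\det x:=x^TJx=2x_ux_v-\|x_y\|^2$ and $Jx:=(x_v,x_u,-x_y)$. With $e:=(1,1,0)/\sqrt2$ we have $J=2ee^T-I$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change between occurrences. "Sufficiently small" means smaller than a positive absolute constant. None of these constants depends on the dimensions or the data.

## 2 Newton Steps for a Single Second-Order Cone

In this section, $\mathcal K$ is one cone of dimension at least three, and $Z=(X,\Lambda)$ denotes a primal-dual pair. A *state* is a triple $\sigma=(u,\nu,y)$ with $u,\nu>0$ and $y\in\mathbb R^d$. With $a:=y/u$, put
$$\Phi(\sigma):=\Big(u\big(1,\tfrac12\|a\|^2,a\big),\ \nu\big(\tfrac12\|a\|^2,1,-a\big)\Big),\qquad \Pi Z:=(X_u,\Lambda_v,X_y).$$
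Then $\Phi(\sigma)$ is a complementary pair of nonzero boundary points of $\mathcal K$, and $\Pi\Phi(\sigma)=\sigma$. The range $\mathcal T(\sigma)$ of $\Phi'(\sigma)$ consists of the pairs
$$\begin{aligned}X&=u'\big(1,\tfrac12\|a\|^2,a\big)+u(0,a^Th,h),\\ \Lambda&=\nu'\big(\tfrac12\|a\|^2,1,-a\big)+\nu(a^Th,0,-h)\end{aligned} \tag{3}$$
with arbitrary $u',\nu',h$. It contains $\Phi(\sigma)$, and its elements satisfy
$$X^T\Lambda=-u\nu\|h\|^2. \tag{4}$$

For $\tau\in(0,1]$, the mapping $B_\tau X:=(X_u/\tau,\tau X_v,X_y)$ is an automorphism of $\mathcal K$. Suppose that we use $B_\tau X$ as primal variable and multiply the objective by $\tau$. Then the dual variable becomes $\tau B_\tau^{-1}\Lambda$, and the projection residual becomes
$$F_\tau(Z):=B_\tau X-P_{\mathcal K}(s_\tau(Z)),\qquad s_\tau(Z):=B_\tau X-\tau B_\tau^{-1}\Lambda .$$
We call $\sigma$ *the state of* $Z$ if $s_\tau(Z)=s_\tau(\Phi(\sigma))$. There is at most one such state, since the Moreau decomposition of $s_\tau(Z)$ is unique. The state determines the Newton equation.

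**Lemma 2.1** *Let $\sigma$ be the state of $Z$. Then $F_\tau$ is infinitely differentiable near $Z$, the kernel of $F_\tau'(Z)$ is $\mathcal T(\sigma)$, and*
$$F_\tau(Z)+F_\tau'(Z)(Z^+-Z)=0\iff Z^+\in\mathcal T(\sigma).$$

**Proof.** The vector $s_\tau(Z)$ is a difference of complementary nonzero boundary points, so it has one positive and one negative spectral value. The formula for the projection [12, Lemma 2.2] shows that $P_{\mathcal K}$ is smooth near it.

We have $F_\tau'(Z)=F_\tau'(\Phi(\sigma))$, and this mapping vanishes on $\mathcal T(\sigma)$ because $F_\tau\circ\Phi=0$. It is onto, as one sees from directions in the kernel of $s_\tau$. By counting dimensions, its kernel equals $\mathcal T(\sigma)$. Finally, $F_\tau(Z)=F_\tau'(Z)Z$ by positive homogeneity. □

For small $\tau$, the state of $Z$ is very close to $\Pi Z$.

**Lemma 2.2** *There is an absolute constant $C$ with the following property. Let $\Gamma\ge2$, $\|Z\|\le\Gamma$, $X_u\ge1/\Gamma$, $\Lambda_v\ge1/\Gamma$ and $\tau\le\Gamma^{-C}$. Then $Z$ has a state $\sigma$, and $Z^\circ:=\Phi(\Pi Z)$ satisfies*
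$$\|\Phi(\sigma)-Z^\circ\|\le\tau\Gamma^C\|Z-Z^\circ\|.$$

**Proof.** Put $\Psi(X,\Lambda):=(\tau^2\Lambda_u,X_v,\Lambda_y)$. The equation $s_\tau(Z)=s_\tau(\Phi(\sigma))$ is equivalent to
$$\sigma=\Pi Z+\tau\Psi(\Phi(\sigma)-Z).$$
On the ball of radius $1/(2\Gamma)$ around $\Pi Z$, both $\|\Phi-Z\|$ and $\|\Phi'\|$ are at most $\Gamma^{C'}$, for an absolute constant $C'$. If $\tau\le\Gamma^{-C'-2}$, the right-hand side is a contraction of this ball into itself. Its fixed point satisfies
$$\|\Phi(\sigma)-Z^\circ\|\le\tau\Gamma^{C'}\big(\|\Phi(\sigma)-Z^\circ\|+\|Z^\circ-Z\|\big),$$
which gives the assertion. □

We now single out the last coordinate and write
$$X=(x,\xi),\qquad\Lambda=(\lambda,-\eta),\qquad\Phi(\sigma)=\big((\hat x,\hat\xi),(\hat\lambda,-\hat\eta)\big).$$
A state is *positive* if $\hat\xi>0$. In this case $\hat\eta>0$, the vectors $\hat x,\hat\lambda$ are interior to the cone of one lower dimension, and
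$$\det\hat x=\hat\xi^2,\qquad\det\hat\lambda=\hat\eta^2,\qquad\hat\lambda=\omega\,\frac{J\hat x}{\det\hat x},\quad\text{where }\omega:=\hat\xi\hat\eta. \tag{5}$$
The last relation is the central path equation with parameter $\omega$. In unrotated coordinates it reads $\mathbf{Arw}(\hat x)\hat\lambda=\omega e$, with the arrow matrix that is compared with $P'_{\mathcal K}$ in [12, Section 2].

For a positive state, define the automorphism
$$Tz:=\sqrt2\,z_u\Big(u,\frac{\|\hat x_y\|^2}{2u},\hat x_y\Big)+\hat\xi\Big(0,\frac{\hat x_y^Tz_y}{u},z_y\Big)+\Big(0,\frac{\hat\xi^2z_v}{\sqrt2\,u},0\Big)$$
of the smaller cone. It satisfies $Te=\hat x$ and $T^TJT=\hat\xi^2J$. Put
$$S_\sigma Z:=\big((T^{-1}x,\ \xi/\hat\xi),\ (T^T\lambda/\omega,\ -\eta/\hat\eta)\big),\qquad\|Z\|_\sigma:=\|S_\sigma Z\|.$$
Then $S_\sigma\Phi(\sigma)=((e,1),(e,-1))$.

**Lemma 2.3** *Let $\sigma$ be positive and $Z^+\in\mathcal T(\sigma)$. Write $S_\sigma(Z^+-\Phi(\sigma))=((d,p),(f,-q))$, and let $\delta$ be the norm of this vector.*

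*(a) We have $p=e^Td$ and $d+f=(p+q)e$.*

*(b) If $\delta$ is sufficiently small, then $\|Z^+-\Phi(\Pi Z^+)\|_\sigma\le C\delta^2$.*

*(c) If $\|\Phi(\sigma')-\Phi(\sigma)\|_\sigma$ is sufficiently small, then the state $\sigma'$ is positive and $\|\cdot\|_{\sigma'}\le2\|\cdot\|_\sigma$.*

**Proof.** The image of $\Phi$ consists of the pairs for which $X_u>0$, $\det X=0$, and $\Lambda$ is a positive multiple of $JX$. The mapping $S_\sigma$ preserves this set. It also preserves $\ker\Pi$, because $T$ preserves the $v$-axis. Moreover, $\Phi(\Pi Z^+)$ is the only point of the image in $Z^++\ker\Pi$. For (a) and (b) we may therefore assume that $\Phi(\sigma)=((e,1),(e,-1))$ and $S_\sigma=I$.

Differentiating $\det X=0$ and $\Lambda=(\eta/\xi)JX$ gives $p=e^Td$ and $f=Jd+(q-p)e$. Since $J=2ee^T-I$, this proves (a). Part (b) follows from Taylor's theorem, since $Z^+=\Phi(\sigma)+\Phi'(\sigma)(\Pi Z^+-\sigma)$ and $\|\Phi''\|\le C$ near $\sigma$.

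For (c), positivity is clear. Define $\sigma''$ by $\Phi(\sigma'')=S_\sigma\Phi(\sigma')$, and let $T',T''$ belong to $\sigma',\sigma''$. The mapping $(T')^{-1}TT''$ fixes $e$ and preserves $\det$. It is orthogonal, because $\|z\|^2=2(e^TJz)^2-\det z$. Hence $\|Z\|_{\sigma'}=\|S_{\sigma''}S_\sigma Z\|$, and the formula for $T''$ gives $\|S_{\sigma''}\|\le2$. □

## 3 The Lifted Second-Order Cone Program

We return to (1), and write $e$ also for $(e,\dots,e)$.

**Assumption A.** *The matrix $A$ has full row rank, $n_i\ge2$ for all $i$, and $r=2^\ell$. Moreover, $Ae=b$ and $c-e\in\operatorname{range}A^T$.*

This can be arranged whenever a central point is known. The automorphisms $T$ and a scaling of $c$ move that point to $(e,e)$. A half-line can be replaced by a two-dimensional cone with the equation $x_u=x_v$, and blocks fixed at $e$ make $r$ a power of two. If no central point is known, one first passes to a self-dual embedding [13, 18], which has $O(r)$ cones and a known central point, and eliminates its free variables. As for interior-point methods, accuracy then refers to the embedded program.

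Fix $\varepsilon\in(0,\frac12]$ and $N=2^L$ with $L\ge3$ and $N\ge\sqrt r$. Every block of the lifted program is a vector $X_i=(x_i,\xi_i)$ in a second-order cone, and we call $\xi_i$ its *output*. The first $r$ blocks, the *leaves*, consist of the original variables $x_i$ and one new coordinate each. All other blocks are three-dimensional, and their first two entries are called *inputs*. Besides $Ax=b$, there is one equation for each input:

- There are $r-1$ *inner blocks*, which form a complete binary tree over the leaves. The inputs of an inner block equal the outputs of its two children.
- There are $L$ *chain blocks* with outputs $\theta_1,\dots,\theta_L$. The inputs of the $j$th are $x_u=\frac12$ and $x_v=\theta_{j-1}$, where $\theta_0:=\varepsilon^{2N}$ is a constant. Its cone constraint thus reads $\theta_j^2\le\theta_{j-1}$.
- There is one *top block*. Its input $x_u$ equals the output of the root of the tree, and its input $x_v$ equals $\theta_L$.

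The objective is $c^Tx-\gamma\,\xi_{\rm top}$ with $\gamma:=\sqrt2\,r^{3/4}$. Eliminating the new variables shows that we are minimizing
$$c^Tx-2r\varepsilon\prod_{i=1}^r(\det x_i)^{1/(4r)}$$
over the feasible set of (1).

Finally, we use $B_\tau X_i$ as the variable in each block and multiply the objective by $\tau$. The resulting program $\mathrm P(\varepsilon,N,\tau)$ is of the form (1). It has $2r+L$ cones and $n+4r+3L$ variables. Each of its $2(r+L)$ new equations has at most two nonzero coefficients, and its constraint matrix has full row rank.

We always describe the iterates of (2) for $\mathrm P(\varepsilon,N,\tau)$ by the unscaled pairs $Z_i=(X_i,\Lambda_i)$. The multipliers of the equations do not influence the next iterate, and we omit them. If the output of block $i$ is an input of block $i'$, we call $i'$ the *parent* of $i$. The dual equations then say the following:

- $\lambda:=(\lambda_1,\dots,\lambda_r)\in c+\operatorname{range}A^T$;
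- $\eta_{\rm top}=\gamma$;
- every other $\eta_i$ equals the entry of $\lambda_{i'}$ that belongs to the input fed by $i$.

The starting point $Z^0$ is defined as follows. Leaves, inner blocks and the top block are called *main blocks*. Leaves have *level* $0$, the root has level $\ell$, and the top has level $\ell+1$. Put
$$X_i^0:=\begin{cases}(e,1)&\text{for leaves},\\ (2^{(j-1)/2},2^{(j-1)/2},2^{j/2})&\text{for inner blocks of level }j,\\ (\sqrt r,1,\sqrt2\,r^{1/4})&\text{for the top block},\\ (\frac12,1,1)&\text{for chain blocks}.\end{cases}$$
Let $\Lambda_i^0:=\omega_i^0JX_i^0/(\xi_i^0)^2$, where $\omega_i^0=2^j$ for a main block of level $j$, and $\omega_i^0=2^{j-L}r$ for the $j$th chain block. Each $Z_i^0$ is the image under $\Phi$ of a positive state. All primal and dual equations hold, except the one containing $\theta_0$.

**Proposition 3.1** *Suppose that every block $Z_i$ has a positive state $\sigma_i$. Then the mapping $M$ of $\mathrm P(\varepsilon,N,\tau)$ is smooth near the corresponding point, and its Jacobian there is nonsingular. The next iterate $Z^+$ satisfies all primal and dual equations, and $Z_i^+\in\mathcal T(\sigma_i)$ for all $i$.*

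**Proof.** By Lemma 2.1, only nonsingularity needs proof. An element of the kernel has blocks in $\mathcal T(\sigma_i)$, and its primal and dual parts are orthogonal. By (4), $h=0$ in every block. Hence its $i$th block is $(p_i\hat X_i,q_i\hat\Lambda_i)$ for scalars $p_i,q_i$, where $(\hat X_i,\hat\Lambda_i)=\Phi(\sigma_i)$.

All entries of these pairs that occur in the linking equations are nonzero. Thus $p_i=0$ if and only if $p_{i'}=0$, and likewise for $q$. Chain blocks have a constant input, so all $p_i$ vanish. Since $\eta_{\rm top}$ is constant, all $q_i$ vanish. The multiplier part vanishes by the full row rank. □

## 4 Convergence and Complexity

Put $R:=\varepsilon^{-N}$. Then $R\ge256$, and $r$, $N^2$ and $1/\varepsilon$ are at most $R$.

The chain blocks will turn out to perform a slightly perturbed cascade of Heron's square-root iterations. We analyze this recursion first. Let $0<\beta\le1/(8N^2)$, let $\theta_0^k:=\varepsilon^{2N}$ for all $k$, and let $\theta_j^0=t_j^0=1$ for $j=1,\dots,L$. Define
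$$\theta_j^{k+1}:=\frac12\Big(t_j^k+\frac{\theta_{j-1}^{k+1}}{t_j^k}\Big),\qquad\chi_j^k:=\frac{\theta_j^{k+1}}{t_j^k}-1, \tag{6}$$
where the $t_j^k$ are any positive numbers with
$$|\log(t_j^k/\theta_j^k)|\le\beta|\chi_j^{k-1}|\qquad(k\ge1). \tag{7}$$

**Lemma 4.1** *If (7) holds up to the index $k$, then for $j=1,\dots,L$:*

*(a) $-\frac12\le\chi_j^k\le5\beta$ and $R^{-2^{1-j}}\le\theta_j^{k+1}\le\exp(2)$;*

*(b) $|\log(\theta_L^{k+1}/\theta_L^k)|\le4/N$;*

*(c) $\varepsilon^2\le\theta_L^{k+1}\le2\max\{\varepsilon^2,\exp(-(k+1)/N)\}$.*

*If (7) holds for all $k$, then $\sum_k|\chi_j^k|$ and $\sum_k|\log(\theta_j^{k+1}/\theta_j^k)|$ are finite.*

**Proof.** Put
$$\alpha_j^k:=\log\frac{t_j^k}{\theta_j^k},\qquad D_j^k:=\log\frac{\theta_j^{k+1}}{\theta_j^k},\qquad E_j^k:=\log\theta_j^k-\tfrac12\log\theta_{j-1}^k,$$
and $\varphi_j^k:=E_j^k+\alpha_j^k-\frac12D_{j-1}^k$. Then (6) gives
$$E_j^{k+1}=\log\cosh\varphi_j^k,\qquad\chi_j^k=\tfrac12\big(\exp(-2\varphi_j^k)-1\big),$$
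$$D_j^k=\alpha_j^k+\log(1+\chi_j^k)=\tfrac12D_{j-1}^k+E_j^{k+1}-E_j^k.$$
Here $D_0^k=0$, $E_1^0=\log R$, and $E_j^0=0$ for $j\ge2$. In particular, $E_j^k\ge0$ and $\chi_j^k>-\frac12$.

By induction on $k$ we may assume $|\alpha_j^k|\le\beta$. If $D_{j-1}^k\le6\beta$, then $\varphi_j^k\ge-4\beta$, so $\chi_j^k\le5\beta$ and $D_j^k\le6\beta$. Induction on $j$ proves the bounds on $\chi_j^k$.

Let $\zeta_j:=4/(2^j+3)$. For $j=1$ we have $|D_1^k|\le\beta+\log2\le\zeta_1$. Since $\log\cosh\varphi\le\varphi^2/2$ always, and $\log\cosh\varphi\le\varphi-0.56$ for $\varphi\ge1$, we also have
$$E_1^{k+1}\le\max\{E_1^k-\tfrac12,\tfrac12\}.$$
For $2\le j\le L$,
$$\zeta_j-\tfrac12\zeta_j^2-\tfrac12\zeta_{j-1}=\frac{4(2^j-3)}{(2^j+3)^2(2^j+6)}\ge\frac1{8\cdot4^j}\ge\beta.$$
Thus $E_j^k\le\zeta_j^2/2$ and $|D_{j-1}^k|\le\zeta_{j-1}$ imply $|\varphi_j^k|\le\zeta_j$, $E_j^{k+1}\le\zeta_j^2/2$ and $|D_j^k|\le\zeta_j$. These bounds therefore hold throughout, which proves (b).

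Next, $2^j\log\theta_j^{k+1}=-2\log R+\sum_{i\le j}2^iE_i^{k+1}$, and the terms with $i\ge2$ sum to at most $4$. Hence
$$-2\log R\le2^j\log\theta_j^{k+1}\le4+\max\{-(k+1),\ 1-2\log R\}.$$
This gives the rest of (a). It also gives (c), because $\exp(5/N)\le2$.

For the last assertion, note that $|\chi_j^k|\le2|\varphi_j^k|$, and that $|\varphi_j^k|\le0.6$ for large $k$. For such $k$,
$$|\varphi_j^{k+1}|\le(0.3+2\beta)|\varphi_j^k|+\tfrac12|D_{j-1}^{k+1}|.$$
So absolute summability of $D_{j-1}$ implies that of $\varphi_j,\chi_j,\alpha_j$ and $D_j$. □

We turn to the main blocks. In the next two lemmas, $Z$ satisfies all primal and dual equations, except possibly the one containing $\theta_0$, and its blocks have positive states $\sigma_i$. The next iterate is $Z^+$. For a family $a=(a_i)$ of scalars or vectors, put
$$|a|_j:=\Big(2^j\sum_{i\text{ of level }j}\|a_i\|^2\Big)^{1/2}.$$
The family $(a_{i'})$ of parent values has norm at most $|a|_{j+1}$ on level $j$. Define
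$$\rho_i:=\|Z_i-\Phi(\sigma_i)\|_{\sigma_i},\qquad\delta_i:=\|Z_i^+-\Phi(\sigma_i)\|_{\sigma_i},$$
$$\bar\rho:=\sum_{j=0}^{\ell+1}|\rho|_j,\qquad\bar\delta:=\max_j|\delta|_j,\qquad\Delta:=|\theta_L^+/\theta_L-1|.$$
Using a sum for $\bar\rho$ and a maximum for $\bar\delta$ avoids a loss of $\log r$.

**Lemma 4.2** *If $\bar\rho$ is sufficiently small and $\Delta\le1$, then $\bar\delta\le C(\bar\rho+\sqrt r\,\Delta)$.*

**Proof.** Let $d_i,p_i,f_i,q_i$ be as in Lemma 2.3, and put
$$w_i:=p_i+q_i,\qquad H:=\sqrt r\,\Delta+(1+\bar\delta)\bar\rho.$$

*Links.* Let $i$ be a main block other than the top. Since $Z$ satisfies the linking equations, $\hat\xi_i$ and $\hat\eta_i$ agree with the corresponding entries of $\hat x_{i'}$ and $\hat\lambda_{i'}$ up to factors $1+O(\rho_i+\rho_{i'})$. By (5), the product of these two entries is $\omega_{i'}/2$. Put $\bar\omega:=\omega_{\rm top}/(2r)$. Summing over the levels from the top, we get
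$$\Big|\Big(\log\frac{\omega_i}{2^j\bar\omega}\Big)_i\Big|_j\le C\bar\rho\qquad\text{for all }j. \tag{8}$$
Let $\tilde p_i,\tilde q_i$ be the relative changes of the same two entries from $\Phi(\sigma_{i'})$ to $Z_{i'}^+$. Since $Z^+$ also satisfies the linking equations,
$$\kappa_i:=|\tilde p_i-p_i|+|\tilde q_i-q_i|\le C(1+\bar\delta)(\rho_i+\rho_{i'}),\qquad\sum_{j\le\ell}|\kappa|_j\le CH.$$

*The tree.* In a three-dimensional block, $T=\sqrt2\operatorname{diag}(\hat x_u,\hat x_v)$. Thus the entries of $\sqrt2\,d$ and $\sqrt2\,f$ are the relative changes of the inputs and of their dual variables. By Lemma 2.3(a), $p$ is the mean of the relative changes of the two inputs, and $w_{i'}=\tilde p_i+\tilde q_i$. For $0\le j<\ell$, it follows that
$$|p|_{j+1}\le|d|_{j+1}\le|p|_j+|\kappa|_j,\qquad|w|_j\le|w|_{j+1}+|\kappa|_j.$$
Also $|w|_\ell\le\sqrt r\,|w_{\rm top}|+|\kappa|_\ell$.

In the top block, $|q_{\rm top}|\le\rho_{\rm top}$, because $\eta_{\rm top}^+=\eta_{\rm top}=\gamma$. The relative change of its first input is at most $(|p|_0+CH)/\sqrt r$ in modulus, and that of its second input is at most $\Delta+C\rho_{\rm top}$. Since $\sqrt r\,\rho_{\rm top}\le\bar\rho$, we obtain $\sqrt r\,|w_{\rm top}|\le\frac12|p|_0+CH$. Together with $f_i=w_ie-d_i$ and $q_i=w_i-p_i$, these estimates give
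$$|w|_0\le\tfrac12|p|_0+CH,\qquad|\delta|_j\le C(|p|_0+H)\quad(j\ge1). \tag{9}$$

*The leaves.* Define $d_i^-,f_i^-$ like $d_i,f_i$, with $Z$ in place of $Z^+$. Their norms are at most $\rho_i$. Since $x^+-x\in\ker A$ and $\lambda^+-\lambda\in\operatorname{range}A^T$,
$$\sum_{i=1}^r\omega_i(d_i-d_i^-)^T(f_i-f_i^-)=0.$$
By (8), the weights $\omega_i$ differ by a factor of at most $9/4$. Pythagoras' theorem and Lemma 2.3(a) yield
$$|d|_0\le\tfrac32|w|_0+C\bar\rho\le\tfrac34|d|_0+CH,$$
where we used (9) and $|p|_0\le|d|_0$. Hence $|d|_0$ and $|w|_0$ are $O(H)$, and so is $\bar\delta$. For small $\bar\rho$, the term $\bar\delta\bar\rho$ in $H$ can be absorbed. □

The next result ties the duality gap to the end of the chain.

**Lemma 4.3** *Let $\bar\rho$ be sufficiently small and $\varepsilon^2\le\theta_L\le2$. Then $x,\lambda\in\operatorname{int}\mathcal K$, and $g:=x^T\lambda/r$ satisfies*
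$$\theta_L/12\le g\le\sqrt{12\,\theta_L}.$$
*Moreover, $\|S_{\sigma_i}\|$, $\|S_{\sigma_i}^{-1}\|$, $1/u_i$ and $1/\nu_i$ are at most $R^C$ for all main blocks.*

**Proof.** Write $\approx$ for equality up to a factor $1+O(\bar\rho)$. For a leaf, $T_i^{-1}x_i$ and $T_i^T\lambda_i/\omega_i$ are within $\rho_i$ of $e$. Hence $x_i,\lambda_i$ are interior, $\det x_i\approx\hat\xi_i^2$, $\det\lambda_i\approx\hat\eta_i^2$, and $x_i^T\lambda_i\approx\omega_i$. By (8), $g\approx\bar\omega$.

Let $G$ and $G^*$ be the geometric means of the numbers $\sqrt{\det x_i}$ and $\sqrt{\det\lambda_i}$ over the leaves. Then $GG^*\approx g$. The link errors along any path in the tree sum to $O(\bar\rho)$. So, on level $j\le\ell$, each $\hat\xi_i$ is $\approx2^{j/2}$ times the geometric mean of the leaf outputs below it. Consequently
$$2r\bar\omega\approx\gamma\hat\xi_{\rm top}\approx\gamma\big(2\sqrt r\,G\theta_L\big)^{1/2},\qquad\text{that is,}\qquad g^2\approx G\theta_L.$$

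From $(x-e)^T(\lambda-e)=0$ we get
$$e^Tx+e^T\lambda=r(1+g). \tag{10}$$
As $\sqrt{\det x_i}\le e^Tx_i$, and likewise for $\lambda_i$, this gives $G,G^*\le1+g$. Therefore
$$\frac{\theta_L\,g}{2(1+g)}\le g^2\le2\theta_L(1+g). \tag{11}$$
This implies $g\le5$, and then the stated bounds on $g$.

By (10), $\|\hat x_i\|$, $\hat\xi_i$ and $\hat\eta_i$ are $O(r)$ for the leaves, while $\hat\xi_i\hat\eta_i\approx g\ge\varepsilon^2/12$. The relations above now bound $\|\hat x_i\|$, $\hat\xi_i^{\pm1}$ and $\omega_i^{\pm1}$ by $R^C$ in all main blocks. The last assertion follows from $u\ge\hat\xi^2/(2\hat x_v)$, $\nu=\omega u/\hat\xi^2$ and the formula for $T$. □

We can now prove the main result.

**Theorem 4.4** *There is an absolute constant $C_*$ with the following property. Let Assumption A hold, and let*
$$0<\varepsilon\le\tfrac12,\qquad N=2^L\ge C_*\sqrt r,\qquad0<\tau\le\varepsilon^{C_*N}.$$
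*Apply the iteration (2) to $\mathrm P(\varepsilon,N,\tau)$, starting from $Z^0$. Then:*

*(a) All iterates are well defined.*

*(b) Their components $x^k,\lambda^k$ are strictly feasible for (1) and its dual, and*
$$(x^k)^T\lambda^k\le5r\max\{\varepsilon,\exp(-k/(2N))\}.$$

*(c) The iterates converge Q-quadratically to a KKT point of $\mathrm P(\varepsilon,N,\tau)$.*

*In particular, for the smallest admissible $N$, the duality gap falls from $r$ to at most $5r\varepsilon$ within $O(\sqrt r\log(1/\varepsilon))$ iterations.*

**Proof.** By Lemma 4.3, there is an absolute constant $C_0\ge1$ such that, under the hypotheses of that lemma and for sufficiently small $\bar\delta$, every main block satisfies
$$\|Z_i^+\|\le R^{C_0},\qquad(X_i^+)_u\ge R^{-C_0},\qquad(\Lambda_i^+)_v\ge R^{-C_0}. \tag{12}$$
Put $\beta:=R^{-2C_0-11}$, $U_{L+1}:=R^{C_0}$ and $U_j:=6R^{2^{1-j}}U_{j+1}$. Then $U_j\le R^{C_0+5}$. We choose a small absolute constant $\rho_*$ below, and take $C_*$ large afterwards.

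We prove the following statements by induction on $k$.

(i) All blocks of $Z^k$ have positive states, and $\bar\rho^k\le\rho_*$.

(ii) The state $(u_j,\nu_j,y_j)$ of the $j$th chain block satisfies $u_j\ge\frac13$ and $\nu_j\le1.1\,U_j$.

(iii) The chain outputs $\theta_j^k$ and the numbers $t_j^k:=y_j/(2u_j)$ obtained so far obey (6) and (7).

They hold for $k=0$. Suppose that they hold for $Z=Z^k$. Then $Z^+=Z^{k+1}$ exists by Proposition 3.1.

*Step 1: The chain outputs.* Apply (3) to the $j$th chain block, with $u'=\frac12$ and $a=2t_j$. This gives
$$\theta_j^+=t_j+u_jh,\qquad\theta_{j-1}^+=t_j^2+2t_ju_jh.$$
Hence (6) holds and $h=t_j\chi_j/u_j$. Lemma 4.1 applies and yields $\sqrt r\,\Delta\le8\sqrt r/N\le\rho_*$.

*Step 2: The main blocks.* Lemma 4.2 gives $\bar\delta\le C\rho_*$, so (12) holds. By Lemma 2.2, $Z_i^+$ has a state $\sigma_i^+$. Put $Z_i^\circ:=\Phi(\Pi Z_i^+)$. By Lemmas 2.2, 4.3 and 2.3(b), for large $C_*$,
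$$\|\Phi(\sigma_i^+)-Z_i^\circ\|_{\sigma_i}\le\tau R^C\|Z_i^+-Z_i^\circ\|_{\sigma_i}\le\|Z_i^+-Z_i^\circ\|_{\sigma_i}\le C\delta_i^2.$$
Lemma 2.3(c) shows that $\sigma_i^+$ is positive and $\rho_i^+\le C\delta_i^2$. On level $j$ we have $\delta_i\le2^{-j/2}\bar\delta$, so $|\rho^+|_j\le C2^{-j/2}\bar\delta^2$. Summing over $j$ gives
$$\bar\rho^+\le C\bar\delta^2\le C(\bar\rho+\sqrt r\,\Delta)^2\le\tfrac12(\bar\rho+\sqrt r\,\Delta)\le\rho_*, \tag{13}$$
provided that $\rho_*$ is sufficiently small.

*Step 3: The dual variables of the chain.* Let $\nu_j'$ be the entry $\Lambda_v^+$ of the $j$th chain block, and $\nu_{L+1}'$ that of the top block. The dual equations and (3) give
$$\nu_j'=\frac{\nu_{j+1}'}{2t_j}-\frac{\nu_j\chi_j}{2u_j}. \tag{14}$$
By Lemma 4.1(a) and (7), $\frac12R^{-2^{1-j}}\le t_j\le8$. Therefore
$$\tfrac1{16}\nu_{j+1}'-9\beta U_j\le\nu_j'\le R^{2^{1-j}}\nu_{j+1}'+0.825\,U_j.$$
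Here $9\beta U_j\le R^{-C_0-5}$. Downward induction from (12) gives
$$R^{-C_0-5}\le32^{\,j-L-1}R^{-C_0}\le\nu_j'\le U_j.$$

*Step 4: The states of the chain.* By (3), both $Z_j^+$ and $\Phi(\Pi Z_j^+)$ are within $R^C|\chi_j|$ of $\Phi(\frac12,\nu_j',t_j)$. By Lemma 2.2, $Z_j^+$ has a state within $\tau R^C|\chi_j|$ of $(\frac12,\nu_j',\theta_j^+)$. All three entries of this triple are at least $R^{-C_0-5}$. For large $C_*$, the new state is therefore positive and satisfies (ii) and (7).

This completes the induction and proves (a). Part (b) follows from Lemmas 4.1(c) and 4.3.

For (c), Lemma 4.1 gives $\sum_k\Delta^k<\infty$. By (13) and Lemma 4.2, the sequences $\bar\rho^k$ and $\bar\delta^k$ are summable. The main blocks converge, since $\|Z_i^{k+1}-Z_i^k\|\le R^C(\bar\rho^k+\bar\delta^k)$.

In the chain, $\chi_j^k\to0$, and $\theta_j^k$ and $t_j^k$ have a common positive limit. The dual entries converge by (14) and downward induction. Thus all blocks converge, and $Z_i^k-\Phi(\sigma_i^k)\to0$. The uniform bounds above show that the limiting states are positive. The limit satisfies all equations and is complementary, so it is a KKT point. The multipliers converge by the full row rank.

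By Proposition 3.1, $M$ is smooth near the limit and has a nonsingular Jacobian there. The classical Newton theorem gives the quadratic rate. □

Combined with the local theory of [12], this gives convergence to an exact solution of (1), using only steps of the form (2).

**Corollary 4.5** *In the setting of Theorem 4.4, suppose that all elements of $\partial_BM(z^*)$ are nonsingular at a KKT point $z^*$ of (1). This holds under the conditions of [12, Theorem 4.3], which allow strict complementarity to fail. Then there is $\varepsilon_0>0$, depending on the data, with the following property. If $\varepsilon\le\varepsilon_0$ and $k\ge2N\log(1/\varepsilon)$, the iteration (2) for the original program, started at $(x^k,\lambda^k)$ and the corresponding multiplier, converges Q-quadratically to $z^*$.*

**Proof.** Since $M$ is strongly semismooth [12], the iteration converges Q-quadratically to $z^*$ from a neighborhood of $z^*$ [15]. In particular, $z^*$ is an isolated KKT point, and by convexity it is the only one. By (10) and the rank assumption, the feasible triples with gap at most $5r\varepsilon$ form a compact set. These sets decrease to $\{z^*\}$ as $\varepsilon\to0$, so they eventually lie in that neighborhood. □

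## 5 Linear Semidefinite Programs

Now let $\mathcal K$ in (1) be the cone of positive semidefinite matrices of order $r=2^\ell$, with the trace inner product. Assume that $A$ is onto and that $I$ is primal and dual feasible. Matrix norms, including those in $O(\cdot)$ terms, are Frobenius norms.

We replace the $r$ leaves by one block
$$X=\begin{pmatrix}X_u&X_y\\X_y^T&X_v\end{pmatrix}\succeq0,\qquad X_u=x,\quad X_v=I,\quad X_y\text{ lower triangular},$$
whose $r$ outputs are $\xi_i:=(X_y)_{ii}$. The dual equations say that $\lambda:=\Lambda_u\in c+\operatorname{range}A^T$, that $\Lambda_y$ is upper triangular, and that the numbers $\eta_i:=-2(\Lambda_y)_{ii}$ satisfy the same linking equations as before. This block starts at
$$Z_*:=\left(\begin{pmatrix}I&I\\I&I\end{pmatrix},\begin{pmatrix}I&-I\\-I&I\end{pmatrix}\right).$$
Since $\eta_i=2$ there, we double $\gamma$ and the starting dual variables of all other blocks. The scaling $B_\tau$ is given by the same formula as before. A three-dimensional second-order cone is isometric to the semidefinite cone of order two, so the lifted program is a semidefinite program.

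**Theorem 5.1** *Under these assumptions, Theorem 4.4 holds for the lifted semidefinite program, possibly with a larger absolute constant $C_*$.*

**Proof.** The arguments for the three-dimensional blocks are unchanged. We supply the replacement for each argument that concerns the leaves.

*States.* A state is now a triple of $r\times r$ matrices $(u,\nu,y)$ with $u,\nu\succ0$. With $a:=u^{-1}y$, put
$$\Phi(\sigma):=\left(\begin{pmatrix}u&ua\\a^Tu&a^Tua\end{pmatrix},\begin{pmatrix}a\nu a^T&-a\nu\\-\nu a^T&\nu\end{pmatrix}\right).$$
These matrices are complementary, and both have rank $r$. Hence $s_\tau(\Phi(\sigma))$ is nonsingular, and the projection is smooth near it. Lemmas 2.1 and 2.2 hold with the same proofs, the lower bounds being $X_u,\Lambda_v\succeq I/\Gamma$. If $h$ denotes the variation of $a$ in a tangent vector, (4) becomes
$$\langle X,\Lambda\rangle=-2\operatorname{tr}(uh\nu h^T).$$

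*Normalization.* In the induction, we require that the matrix block $Z=(X,\Lambda)$ have a state $\sigma$ and positive outputs. Put $\mathbf T:=\operatorname{diag}(X_y,I)$, $\bar\omega:=\omega_{\rm top}/(2r)$, and
$$S(X',\Lambda'):=\big(\mathbf T^{-1}X'\mathbf T^{-T},\ 2\,\mathbf T^T\Lambda'\mathbf T/\bar\omega\big).$$
This mapping preserves the image of $\Phi$, the kernel of $\Pi$, and both triangular patterns. On level $0$, define
$$|\rho|_0:=\|S(Z-\Phi(\sigma))\|,\qquad|\delta|_0:=\|S(Z^+-\Phi(\sigma))\|.$$
For the outputs, put $\hat\xi_i:=\xi_i$, $\hat\eta_i:=\eta_i$ and $\omega_i:=\xi_i\eta_i$. Let $p_i,q_i$ be the relative changes of $\xi_i,\eta_i$ from $Z$ to $Z^+$, and let $w_i:=p_i+q_i$. The proof of (8) applies, with no error term for the leaves.

Let $\bar\rho$ be sufficiently small, and write $S\Phi(\sigma)=\Phi(\tilde u,\tilde\nu,\tilde y)$. In $SZ$, the blocks $X_y$ and $X_v$ equal $I$. Thus $\tilde y$ and $\tilde y^T\tilde u^{-1}\tilde y$ are $I+O(\bar\rho)$, and so are $\tilde u$ and $\tilde a:=\tilde u^{-1}\tilde y$.

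The block $\Lambda_y$ of $SZ$ is upper triangular with diagonal $(-\omega_i/\bar\omega)_i$. By (8), the lower triangular part of $\tilde a(\tilde\nu-I)$, including the diagonal, is $O(\bar\rho)$. Since $\tilde a$ is close to $I$, every symmetric $W$ satisfies
$$\|W\|\le2\,\|\text{lower triangular part of }\tilde aW\|. \tag{15}$$
Hence $\tilde\nu=I+O(\bar\rho)$, and
$$S\Phi(\sigma)=Z_*+O(\bar\rho),\qquad SZ=Z_*+O(\bar\rho). \tag{16}$$

*Proposition 3.1.* As before, a kernel element has $h=0$ in all blocks and vanishes in the three-dimensional ones. Let $u',\nu'$ be its variations of $u,\nu$ in the matrix block. The constraint on $X_v$ gives $a^Tu'a=0$, so $u'=0$. The dual equations make $a\nu'$ strictly upper triangular, and hence also $\tilde a\nu'=X_y^Ta\nu'$. By (15), $\nu'=0$.

*Lemma 4.2.* By (8), $p_i$ and $q_i$ are $O(\bar\delta+\bar\rho)$, so the proof of (9) applies. Write
$$S(Z^+-Z)=\left(\begin{pmatrix}d&Y\\Y^T&0\end{pmatrix},\begin{pmatrix}f&-V\\-V^T&W\end{pmatrix}\right).$$
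Here $Y$ is lower triangular with diagonal $p$, and $V$ is upper triangular with diagonal $q+O(H)$.

Near $(I,I,I)$, the first two derivatives of $\Phi$ are bounded by absolute constants. By (16), the displayed pair is therefore within $O(H)$ of the tangent space at $Z_*$. Differentiating $\Phi$ there gives, up to errors $O(H)$,
$$d=Y+Y^T,\qquad W=V+Y^T,\qquad f=W-d.$$
Since $W$ is symmetric and $V+Y^T$ is upper triangular, $W=\operatorname{Diag}(w)+O(H)$. Now $\langle d,f\rangle=0$, and (9) yields
$$\|d\|\le|w|_0+CH\le\tfrac12|p|_0+CH\le\tfrac14\|d\|+CH.$$
Thus $d$, $w$ and all the other blocks are $O(H)$, and Lemma 4.2 follows.

*Lemma 4.3.* By (16), $x,\lambda\succ0$ and $g\approx\bar\omega/2$. Put $G:=(\det x)^{1/(2r)}$ and $G^*:=(\det\lambda)^{1/(2r)}$. Then $G\approx(\prod_i\xi_i)^{1/r}$ and $(GG^*)^2\approx g$. Since $\gamma$ has been doubled, we again have $g^2\approx G\theta_L$.

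The identity $\operatorname{tr}x+\operatorname{tr}\lambda=r(1+g)$ gives $G^2,(G^*)^2\le1+g$. This implies (11), and hence the same bounds on $g$. By (16), $X_yX_y^T\preceq2x$ and $\bar\omega(X_yX_y^T)^{-1}\preceq4\lambda$. Thus $S$, $S^{-1}$, $u^{-1}$ and $\nu^{-1}$ are bounded by $R^C$, and (12) holds in the semidefinite order.

*Step 2.* By (16) and Taylor's theorem,
$$\|S(Z^+-\Phi(\Pi Z^+))\|\le C|\delta|_0^2.$$
The next normalization uses $X_y^+=X_y(I+Y)$ and $\bar\omega^+=\bar\omega(1+O(\bar\delta))$. So the outputs stay positive, and the new norm is at most twice the old one. These facts replace Lemma 2.3(b) and (c), and (13) follows. The rest of the proof of Theorem 4.4 applies without change. □

## 6 Final Remarks

For linear second-order cone and semidefinite programs with a known central point, the full-step iteration of [12] attains the short-step interior-point bound once the program is suitably lifted. In this sense, the gap between the global theories of the two classes of methods can be closed by the formulation alone.

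The result has definite limits. It concerns the lifted program and a prescribed starting point, and makes no claim about (2) on the original formulation or from arbitrary points. It counts iterations in exact arithmetic. Although $\tau$ and $\theta_0$ can be specified with $O(\sqrt r\log(1/\varepsilon))$ bits, the scaling is extreme, and we make no claim of practical efficiency.

Two questions remain open. One is whether a moderately scaled lifting can have the same property. The other is whether a single lifting, independent of $\varepsilon$, can combine the polynomial bound with quadratic convergence to an exact solution of (1).
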